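\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}
\newtheorem{algo}[teo]{Algorithm}

\newcommand{\RN}{\mathbb{R}^N}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\conv}{\operatorname{conv}}

\title{A short convergence proof for a bundle method using two polyhedral approximations of a maximal monotone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Nagesseur's convergence theorem for a bundle method that computes a zero of a maximal monotone operator. The algorithm, the hypotheses and the conclusion are unchanged. The proof uses neither the $\varepsilon$-enlargement nor the transportation formula, and one argument covers both finite and infinite sequences of iterates. Termination of the inner loops, the longest part of the original analysis, becomes a corollary.
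\end{abstract}

\section{Introduction and motivation}

Bundle methods build search directions from the stored answers of an oracle. They come from nonsmooth convex minimization, and they also apply to the inclusion
\begin{equation}\label{inc}
0\in T(x),
\end{equation}
where $T$ is a maximal monotone operator on $\RN$ and the oracle returns one element of $T(z)$ at any given point $z$. Unlike the proximal point algorithm \cite{Rock76}, they need no resolvent.

The methods considered here move by projection. If $\xi\in T(y)$, every solution of (\ref{inc}) lies in the halfspace $\{z:\langle z-y,\xi\rangle\leq0\}$. An iterate $x^k$ outside this halfspace is therefore improved by the step
\begin{equation}\label{update}
x^{k+1}=x^k-\frac{\langle x^k-y,\xi\rangle}{\|\xi\|^2}\,\xi.
\end{equation}
This is the principle of Konnov's combined relaxation methods \cite{Kon93,Kon01} and of the hybrid method of Solodov and Svaiter \cite{SolSv}. Burachik, Sagastiz\'abal and Svaiter \cite{BSS} look for $y$ in the direction $-s$, where $s$ is the shortest convex combination of the oracle answers collected near $x^k$; see also \cite{SagSol}. Nagesseur \cite{Nag} added to their line search a second convex combination, formed from the answers collected near $y$. The main result of that paper \cite[Theorem 3.12]{Nag} says that the iterates either end at a solution of (\ref{inc}) or converge to one.

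The proof in \cite{Nag} places these convex combinations in the $\varepsilon$-enlargement of $T$ by the transportation formula \cite{BSSenl}, and relies on the closedness of the graph of the enlargement. It first shows that each inner loop terminates at a point which is not a solution. This takes one passage to the limit and two applications of a lemma of Hiriart-Urruty and Lemar\'echal \cite[Lemma IX.2.1.1]{HUL}. Finite and infinite sequences of iterates are then treated separately, the latter by a second passage to the limit.
\bigbreak

In this paper, we follow a single quantity through the whole run: the radius of the ball from which $s$ is formed. If the algorithm does not stop, this radius takes arbitrarily small values. One passage to the limit then yields a solution $\bar x$ such that
\begin{equation}\label{plan}
\|x^k-\bar x\|\ \mbox{ is nonincreasing in $k$},\qquad \inf_k\|x^k-\bar x\|=0.
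\end{equation}
This is the theorem, whether $k$ ranges over a finite or an infinite set. Two observations remove the remaining machinery. First, the monotonicity inequality, once written at the centre of the ball, is affine in the oracle answer, so it can be averaged without any transportation formula. Second, the test on the second convex combination always succeeds at the last trial point of the line search, so one of the two cases studied in \cite[Lemma 3.8(ii)]{Nag} never occurs.

The elementary tools are known, and we prove all that we use. The plan of showing that a tolerance is refined indefinitely, and of taking a limit along the refinements, is familiar from Konnov's analysis of combined relaxation methods for multivalued maps \cite{Kon01}. That analysis concerns different algorithms. It rests on upper semicontinuity and on a rate of decrease for $\|s\|$ in an inner loop of Wolfe's type \cite{Wolfe} (see \cite[Theorem 3.10]{GP} for an estimate of this kind); neither is needed here. Our estimate for serious steps is that of \cite[Proposition 3.5]{Nag}, and the separation of the oracle answers at null steps is the idea underlying \cite[Lemma IX.2.1.1]{HUL}. Testing a limit against the graph of $T$ goes back to Minty \cite{Minty}, and (\ref{plan}) is the usual Fej\'er argument \cite{Opial}.

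\section{Preliminary results}

\subsection{Notations and assumptions}

We write $B(c,\rho)$ for the closed Euclidean ball with centre $c$ and radius $\rho$. For a multifunction $T:\RN\to2^{\RN}$:
\begin{description}
\item[-] $\Gr(T):=\{(z,w):w\in T(z)\}$, and $T(E):=\bigcup_{z\in E}T(z)$;
\item[-] $T$ is \emph{monotone} if $\langle b-w,a-z\rangle\geq0$ for all $(a,b),(z,w)\in\Gr(T)$;
\item[-] $T$ is \emph{maximal monotone} if, in addition, no new pair can be adjoined to $\Gr(T)$ without destroying monotonicity.
\end{description}

The standing assumptions are those of \cite{Nag}: $T$ is maximal monotone, $T(x)\neq\emptyset$ for all $x\in\RN$, and $T^{-1}(0)\neq\emptyset$.

\subsection{Some useful properties}

If $s$ is the element of least norm of a convex set $C$, then
\begin{equation}\label{proj}
\langle w,s\rangle\geq\|s\|^2\quad\mbox{for all }w\in C,
\end{equation}
because $t\mapsto\|s+t(w-s)\|^2$ has a nonnegative derivative at $t=0$.

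The first lemma is a special case of Rockafellar's local boundedness theorem \cite{Rock69}. In our setting it has a direct proof.

\begin{lem}\label{bounded}
The image under $T$ of a bounded set is bounded.
\end{lem}

\begin{proof}
Let $r>0$, and fix $b_a\in T(a)$ for each vertex $a$ of the cube $[-r-1,r+1]^N$. Given $\|z\|\leq r$ and $w\in T(z)$, choose a vertex $a$ with $a_iw_i\geq0$ for all $i$. Then $\langle w,a\rangle\geq(r+1)\|w\|$, and by monotonicity
\[
\|w\|\leq\langle w,a-z\rangle\leq\langle b_a,a-z\rangle\leq\|b_a\|\,(\|a\|+r).
\]
Since there are finitely many vertices, $T(B(0,r))$ is bounded.
\end{proof}

The second lemma is the only place where maximality is used.

\begin{lem}\label{limit}
Suppose that $c^q\to\bar x$, $\rho_q\to0$ and $s^q\to0$, where $s^q\in\conv T(B(c^q,\rho_q))$ for all $q$. Then $0\in T(\bar x)$.
\end{lem}

\begin{proof}
By Lemma \ref{bounded}, the values of $T$ on these balls have a common bound $L$. Fix $(a,b)\in\Gr(T)$. For $z\in B(c^q,\rho_q)$ and $w\in T(z)$,
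\[
\langle b-w,a-c^q\rangle=\langle b-w,a-z\rangle+\langle b-w,z-c^q\rangle\geq-(\|b\|+L)\rho_q.
\]
The left-hand side is affine in $w$ and does not involve $z$, so the same lower bound holds for $w=s^q$. In the limit, $\langle b,a-\bar x\rangle\geq0$. As $(a,b)$ was arbitrary, adjoining $(\bar x,0)$ to $\Gr(T)$ preserves monotonicity. By maximality, $0\in T(\bar x)$.
\end{proof}

\section{The bundle method with two polyhedral approximations}

The method keeps a finite set $\Gamma\subset\Gr(T)$, the \emph{bundle}, from which nothing is ever removed. For a point $c$ and an integer $m\geq0$, put
\[
W(c,m):=\conv\{w:(z,w)\in\Gamma,\ \|z-c\|\leq R\,2^{-m}\},
\]
where $\Gamma$ always denotes the current bundle. The two polyhedral approximations are the sets $W(x^k,j)$ and $W(y,l)$ below.

\noindent\hrulefill

\begin{algo}[{\cite[Algorithm 3.1]{Nag}}]\label{alg}\mbox{}
\begin{description}
\item[Data:] $x^0\in\RN$, $\tau>0$, $R>0$. Start with $k:=0$ and $\Gamma:=\emptyset$.

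\item[Step 0: Stopping test.] Obtain $u^k\in T(x^k)$, and stop if $u^k=0$. Otherwise add $(x^k,u^k)$ to $\Gamma$ and put $j:=0$.

\item[Step 1: Search direction.] Let $s$ be the element of least norm of $W(x^k,j)$. If $\|s\|\leq\tau\,2^{-j}$, increase $j$ by one and repeat Step 1 (\emph{refinement}).

\item[Step 2: Line search.] For $l=0,1,\dots,j+1$ in turn, put
\[
y:=x^k-R\,2^{-l}\,s/\|s\|,
\]
obtain $\xi\in T(y)$ and choose any $v\in W(y,l)$. Leave the loop as soon as
\begin{equation}\label{test}
\langle v,s\rangle\geq\tfrac12\|s\|^2\quad\mbox{and}\quad\langle\xi,s\rangle\geq\tfrac12\|s\|^2.
\end{equation}
In all cases, keep the last values of $l$, $y$, $\xi$ and $v$.

\item[Step 3: Update.] If (\ref{test}) fails, add $(y,\xi)$ to $\Gamma$ and return to Step 1 with the same $j$ (\emph{null step}). If (\ref{test}) holds, define $x^{k+1}$ by (\ref{update}), increase $k$ by one and return to Step 0 (\emph{serious step}).
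\end{description}
\end{algo}

\noindent\hrulefill

\begin{remark}
Only the notation differs from \cite{Nag}. We have dropped the counters $n$ and $p$, and the number $\varepsilon_{k,n,l}$ of step (2.f), which enters no test and no update. The sets $W(x^k,j)$ and $W(y,l)$ are nonempty, since both contain $u^k$. All choices left open by the algorithm are arbitrary.
\end{remark}

We call $j$ the \emph{level}. Each line search has at most $j+2$ trials, so a run that does not stop is an infinite succession of refinements, null steps and serious steps.

\subsection{Convergence analysis}

We first record what a single null step or serious step achieves.

\begin{prop}\label{step}
Suppose that Step 3 is reached with iterate $x^k$ and level $j$.
\begin{description}
\item[(i)] At a null step, $\xi$ is at distance greater than $\tau\,2^{-j-1}$ from $W(x^k,j)$ before the bundle is updated, and belongs to $W(x^k,j)$ afterwards.
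\item[(ii)] At a serious step, $\xi\neq0$, and for all $x^*\in T^{-1}(0)$,
\begin{equation}\label{fejer}
\|x^{k+1}-x^*\|^2\leq\|x^k-x^*\|^2-\left(\frac{\tau R\,4^{-j-1}}{\|\xi\|}\right)^2.
\end{equation}
\end{description}
\end{prop}

\begin{proof}
Since Step 1 has been left, $\|s\|>\tau\,2^{-j}$.

(i) At a null step $l=j+1$, so $B(y,R\,2^{-l})\subset B(x^k,R\,2^{-j})$. Hence $v\in W(x^k,j)$ before the update, and $\xi\in W(x^k,j)$ after it. By (\ref{proj}), the first inequality in (\ref{test}) holds, so the second one fails. Using (\ref{proj}) again, for every $w\in W(x^k,j)$ before the update we have
\[
\|w-\xi\|\geq\frac{\langle w-\xi,s\rangle}{\|s\|}>\frac{\|s\|}{2}>\tau\,2^{-j-1}.
\]

(ii) By (\ref{test}) and $l\leq j+1$,
\[
\gamma:=\langle x^k-y,\xi\rangle=R\,2^{-l}\,\frac{\langle s,\xi\rangle}{\|s\|}\geq R\,2^{-j-2}\|s\|>\tau R\,4^{-j-1}.
\]
In particular $\xi\neq0$. Monotonicity gives $\langle y-x^*,\xi\rangle\geq0$, that is, $\langle x^k-x^*,\xi\rangle\geq\gamma$. Therefore
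\begin{align*}
\|x^{k+1}-x^*\|^2&=\|x^k-x^*\|^2-\frac{2\gamma\langle x^k-x^*,\xi\rangle-\gamma^2}{\|\xi\|^2}\\
&\leq\|x^k-x^*\|^2-\frac{\gamma^2}{\|\xi\|^2}.\qedhere
\end{align*}
\end{proof}

We can now prove the convergence theorem.

\begin{teo}[{\cite[Theorem 3.12]{Nag}}]\label{main}
If Algorithm \ref{alg} produces finitely many iterates $x^k$, the last one solves (\ref{inc}). If it produces infinitely many, they converge to a solution of (\ref{inc}).
\end{teo}

\begin{proof}
If the algorithm stops, then $0=u^k\in T(x^k)$. Suppose that it does not stop, and fix $x^*\in T^{-1}(0)$. By (\ref{fejer}), the iterates are bounded. Each trial point $y$ is within distance $R$ of an iterate, so Lemma \ref{bounded} gives $M>0$ such that $\|\xi\|\leq M$ throughout the run.

\emph{The level is unbounded.} Assume that $j\leq J$ throughout the run. Each serious step then lowers $\|x^k-x^*\|^2$ by at least $(\tau R\,4^{-J-1}/M)^2$, so there are finitely many serious steps. After the last visit to Step 0 the level never decreases, so at most $J$ refinements follow. Eventually the run consists of null steps only, with $x^k$ and $j$ fixed. By Proposition \ref{step}(i), each of their vectors $\xi$ is at distance greater than $\tau\,2^{-j-1}$ from all the preceding ones, since those remain in $W(x^k,j)$. These vectors form an infinite sequence in $B(0,M)$ with no convergent subsequence, which is impossible.

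\emph{Passage to the limit.} The level starts at $0$ and rises only by refinements. Thus, for every integer $q\geq0$, some refinement raises it from $q$ to $q+1$. Let $c^q$ be the iterate and $s^q$ the vector $s$ at that moment; the points $c^q$ need not be distinct. Then
\[
\|s^q\|\leq\tau\,2^{-q}\quad\mbox{and}\quad s^q\in\conv T(B(c^q,R\,2^{-q})).
\]
A subsequence of the bounded sequence $\{c^q\}$ converges to some $\bar x$, and Lemma \ref{limit} gives $0\in T(\bar x)$. By (\ref{fejer}) applied to $\bar x$, the numbers $\|x^k-\bar x\|$ are nonincreasing. Their infimum is $0$, because each $c^q$ is an iterate. If there are finitely many of these numbers, the last is $0$; otherwise they tend to $0$.
\end{proof}

The termination of the inner loops \cite[Lemma 3.8 and Corollary 3.10]{Nag} follows at once.

\begin{coro}
From an iterate $x^k$, the algorithm reaches a serious step after finitely many operations if and only if $0\notin T(x^k)$.
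\end{coro}

\begin{proof}
If no serious step is reached, then $x^k$ is the last iterate, and $0\in T(x^k)$ by Theorem \ref{main}. If $0\in T(x^k)$, a serious step would give $\|x^{k+1}-x^k\|^2<0$, by (\ref{fejer}) with $x^*=x^k$.
\end{proof}

\section{Concluding Remarks}

The convergence theorem of \cite{Nag} has been derived from the definition of maximal monotonicity, the Cauchy--Schwarz inequality and the Bolzano--Weierstrass theorem. No result on enlargements, or on the continuity of $T$, was required.

The line search enters the proof of Theorem \ref{main} only through its finiteness and Proposition \ref{step}. In that proposition, all that is needed of the test on $v$ is that it succeeds when $l=j+1$. This test may therefore be deleted, or replaced by any other test with the same property, and the theorem remains true with the same proof.

\end{document}
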